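\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def \bel {\mathrm{bel}}
\def \cl {\mathrm{cl}}
\def \PP {\mathbb{P}}
\def \EE {\mathbb{E}}
\def \F {\mathcal{F}}

\newcounter{remark}
\newenvironment{remark}
{\begin{quote}\refstepcounter{remark}\textsc{Remark} \arabic{remark}:}
{\end{quote}}
\newcounter{example}
\newenvironment{example}
{\begin{quote}\refstepcounter{example}\textsc{Example} \arabic{example}:}
{\end{quote}}
\newenvironment{proof}{\medskip\noindent \bf Proof: \rm}{\hspace*{\fill}
$\blacksquare$ \par\medskip}

\begin{document}

\title{The weight of conflict of belief functions on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A belief function with a greatest focal element can be obtained by combining
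simple support functions on a finer frame and restricting the result. We ask
how much conflict this requires. For separable functions, Shafer's
weight-of-conflict conjecture of 1976 predicts that the canonical decomposition
is optimal. We show that both the conjecture and this prediction are false on
every frame with at least three elements. We then determine the least weight of
conflict, on any finite lattice, by a finite min--max formula with additive
error $O(\log^2 n)$, where $n$ is the number of focal elements. The bound on the
error does not depend on the masses or on the lattice. As a consequence, it is
NP-hard to distinguish belief functions which need no conflict from those which
need a weight of conflict at least $n$.
\end{abstract}

\section{Introduction}
In Shafer's theory \cite{sha76}, degrees of belief are built from independent
simple pieces of evidence, combined by Dempster's rule. The resulting belief
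functions are called separable. Each has a canonical decomposition, and the
logarithm of the normalizing constant of this decomposition is its \emph{weight
of internal conflict} $W$. Many belief functions are not separable, and there
are two ways to account for them. Smets \cite{sme95} allows factors with
negative masses. Shafer keeps genuine evidence, but places it on a finer frame.
The restrictions of separable functions, called \emph{support functions}, are
exactly the belief functions with a greatest focal element
\cite[Ch.~7]{sha76}.

Belief functions on arbitrary finite lattices were studied by Barth\'elemy
\cite{bar00} and Grabisch \cite{gra09}. The latter extended the first of these
two accounts, by expressing the canonical decomposition through the M\"obius
function of the lattice. We start from that formula and turn to the second
account. Its basic quantity is the \emph{least weight of conflict} $W^*$ of any
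evidence, on any refinement, which produces a given belief function.

To carry his weights over from separable functions to support functions, Shafer
stated the \emph{weight-of-conflict conjecture} \cite[Ch.~5]{sha76}: if the
commonality functions of two separable functions satisfy $q_1\leq q_2$, then
$W_1\geq W_2$. It would imply that $W^*=W$ for separable functions. Zhang
\cite{zha86} addressed the extension problem without deciding the conjecture,
and we know of no earlier proof or disproof of it. Our results are the
following, where separable functions are assumed to have positive mass on the
top element.
\begin{itemize}
\item The conjecture holds on a lattice if and only if all pairs of distinct
  atoms have the same supremum (Th.~\ref{th:conj}). In particular it fails on
  frames with three or more elements.
\item Our main result (Th.~\ref{th:main}) concerns any support function with
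  mass $m$ and $n\geq 2$ focal elements. Put
  \[
  \Phi:=\min_\Gamma\ \max_{|S|\geq 2}\ \frac{1}{|S|-1}
  \log\frac{\prod_{x\in S}m(x)}{m(\Gamma(S))},
  \]
  where $S$ runs over sets of focal elements, and $\Gamma$ chooses a focal upper
  bound for each $S$ in an isotone way. Then
  \[
  |W^*-\max(\Phi,0)|\leq 2\log^2 n+6\log n.
  \]
  Since $W^*$ is unbounded already for $n=3$, the formula is asymptotically
  exact when the conflict is large.
\item For separable functions on a lattice with $k\geq2$ atoms, the predicted
  equality is replaced by $W^*\leq W\leq (k-1)W^*+(k-2)\log k$. The factor $k-1$
  is optimal on every such lattice (Th.~\ref{th:sep}).
\item It is NP-hard to distinguish $W^*=0$ from $W^*\geq n$
  (Th.~\ref{th:np}). So, unless $\mathrm{P}=\mathrm{NP}$, no expression
  computable in polynomial time can take the place of $\Phi$.
\end{itemize}

The difficulty lies in bounding $W^*$ from below, because the refinement and the
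number of pieces of evidence are arbitrary. This is a question about isotone
images of product measures. Such images are positively associated, by Harris'
inequality \cite{har60}. Kahn \cite{kah22} showed that the converse is false,
and noted how little else is known about them. Gladkov \cite{gla23} found a
further quadratic inequality, which improves on Harris' by a factor of at most
two. Theorem~\ref{th:main} rests on inequalities involving any number of events,
and these can improve on Harris' by an unbounded factor on a fixed frame
(Example~\ref{ex:pa}).

Section~\ref{sec:back} fixes notation, and Section~\ref{sec:conj} settles the
conjecture. The main theorem is proved in Section~\ref{sec:least} and applied in
Section~\ref{sec:prop}. All lattices are finite with at least two elements, and
logarithms are natural.

\section{Background}
\label{sec:back}
\subsection{Lattices and the M\"obius function}
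Let $L$ be a lattice, with least element $\bot$, greatest element $\top$ and
M\"obius function $\mu$. Its \emph{atoms} are the elements covering $\bot$. The
classical case is $L=2^\Theta$, where the finite set $\Theta$ is called a
\emph{frame}. We shall use Rota's crosscut formula \cite{rot64}:
\begin{equation}\label{eq:cross}
\mu(\bot,x)=\sum_{A}(-1)^{|A|},
\end{equation}
where the sum is over the sets $A$ of atoms with supremum $x$.

A subset $U$ of a poset is an \emph{upset} if $x\in U$ and $x\leq y$ imply
$y\in U$. A probability $\rho$ on a poset is \emph{positively associated} if
$\rho(U\cap U')\geq\rho(U)\rho(U')$ for all upsets $U,U'$. \emph{Harris'
inequality} \cite{har60} says that product probabilities on $\{0,1\}^r$ have
this property.

\subsection{Belief functions and weights of conflict}
A \emph{mass} is a probability $m$ on $L$ with $m(\bot)=0$. Its \emph{belief
function} and \emph{commonality function} are
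\[
\bel(x):=\sum_{y\leq x}m(y),\qquad q(x):=\sum_{y\geq x}m(y).
\]
The elements of $\F:=\{x\mid m(x)>0\}$ are called \emph{focal}. We say that
$\bel$ is a \emph{support function} if $\F$ has a greatest element.

For $y\in L$ and $w\in[0,1]$, the \emph{simple support function} $y^w$ gives
probability $1-w$ to $y$ and $w$ to $\top$. A \emph{body of evidence} is a finite
family $y_1^{w_1},\ldots,y_r^{w_r}$. Let each $y_i$ be \emph{active} with
probability $1-w_i$, independently, and let $Y$ be the infimum of the active
elements. Assume $\PP(Y\neq\bot)>0$. The normalized \emph{Dempster combination}
of the body is the belief function with mass $m(x)=\PP(Y=x\mid Y\neq\bot)$. The
\emph{weight of conflict} of the body is $-\log\PP(Y\neq\bot)$.

In this paper, $\bel$ is called \emph{separable} if it is such a combination
with all $w_i>0$, so that $m(\top)>0$. We may merge equal $y_i$ and delete those
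equal to $\bot$ or $\top$. This preserves $m$ and does not increase the weight
of conflict. It yields the \emph{canonical} body $(y^{w_y})_{y\neq\bot,\top}$,
with $w_y\in(0,1]$, whose weight of conflict is the \emph{weight of internal
conflict} $W=W(\bel)$. With the convention $w_\bot=w_\top=1$,
\begin{equation}\label{eq:qw}
\log q(x)=W+\sum_{y\not\geq x}\log w_y,\qquad x\neq\bot.
\end{equation}
M\"obius inversion gives the decomposition formula of \cite[Th.~1]{gra09}:
\begin{equation}\label{eq:w}
\log w_y=-\sum_{x\geq y}\mu(y,x)\log q(x),\qquad y\neq\bot,\top.
\end{equation}
Moreover $\sum_{x\neq\bot}\mu(\bot,x)=-1$, and $\sum_{x\not\leq y}\mu(\bot,x)=0$
for $y\neq\bot$. Hence (\ref{eq:qw}) implies
\begin{equation}\label{eq:W}
W=-\sum_{x\neq\bot}\mu(\bot,x)\log q(x),
\end{equation}
while the condition $m(\bot)=0$ reads
\begin{equation}\label{eq:norm}
1=-\sum_{x\neq\bot}\mu(\bot,x)\,q(x).
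\end{equation}

Conversely, let $q$ be a positive function on $L\setminus\{\bot\}$ which
satisfies (\ref{eq:norm}), and for which (\ref{eq:w}) gives $w_y\leq1$. Then $q$
is the commonality function of a separable function. Indeed, the combination of
the $y^{w_y}$ has a commonality function proportional to $q$ on
$L\setminus\{\bot\}$, and (\ref{eq:norm}) forces equality.

\section{The weight-of-conflict conjecture on lattices}
\label{sec:conj}
We say that \emph{the conjecture holds on $L$} if $q_1\leq q_2$ implies
$W(\bel_1)\geq W(\bel_2)$, for all separable $\bel_1,\bel_2$ on $L$ with
commonality functions $q_1,q_2$. The question is decided by comparing
(\ref{eq:W}) with (\ref{eq:norm}).

\begin{theorem}\label{th:conj}
The conjecture holds on $L$ if and only if all pairs of distinct atoms of $L$
have the same supremum. In particular, it holds on $2^\Theta$ if and only if
$|\Theta|\leq 2$.
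\end{theorem}
\begin{proof}
If there is only one atom, then $W=0$ always. Suppose there are $k\geq2$ atoms,
any two of which have supremum $z$. By (\ref{eq:cross}), for $x\neq\bot$ the
number $\mu(\bot,x)$ is $-1$ at the atoms, $k-1$ at $z$, and $0$ elsewhere. Let
$d:=q_2-q_1\geq0$. By (\ref{eq:norm}), $(k-1)d(z)=\sum_a d(a)$, the sum being
over the atoms. At a point $q$ of the segment from $q_1$ to $q_2$, the derivative
of (\ref{eq:W}) in the direction $d$ is therefore
\[
\sum_a d(a)\Big(\frac1{q(a)}-\frac1{q(z)}\Big).
\]
This is nonpositive since $q$ is antitone, so the conjecture holds.

Suppose now that the suprema of pairs of atoms are not all equal, and let $z$ be
a minimal one. Some atom $a$ is not below $z$, for otherwise all these suprema
would equal $z$. If $j\geq2$ atoms lie below $z$, any two of them have supremum
$z$, so that $\mu(\bot,z)=j-1$.

Take a separable function with $w_y=1/2$ for $y\neq\bot,\top,z$. By
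(\ref{eq:qw}), $q(a)/q(z)$ is proportional to $w_z$, so we can choose
$w_z\in(0,1)$ with $q(a)<q(z)$. Add $(j-1)\eta$ to $q(a)$ and $\eta$ to $q(z)$.
This preserves (\ref{eq:norm}), and for small $\eta>0$ the weights (\ref{eq:w})
stay below 1. We obtain a separable function with a larger commonality function.
Its weight of internal conflict is strictly larger for small $\eta$, since the
derivative of (\ref{eq:W}) at $\eta=0$ is $(j-1)(1/q(a)-1/q(z))>0$.
\end{proof}

\begin{example}
Let $\Theta=\{1,2,3\}$, and write $12$ for $\{1,2\}$, etc. Let $\bel_1$ be the
combination of $(12)^{1/2}$, $(13)^{1/2}$, $(23)^{1/2}$, and $\bel_2$ that of
$(12)^{2/3}$, $(1)^{3/4}$, $(2)^{3/4}$, $(3)^{1/2}$. Then:
\begin{center}
\begin{tabular}{|c|ccccccc||c|}\hline
 & 1 & 2 & 3 & 12 & 13 & 23 & 123 & $e^W$\\ \hline
$7q_1$ & 4 & 4 & 4 & 2 & 2 & 2 & 1 & $8/7$\\
$7q_2$ & 4 & 4 & 4 & 3 & 2 & 2 & 2 & $32/21$\\ \hline
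\end{tabular}
\end{center}
Thus $q_1\leq q_2$, and yet $W(\bel_1)<W(\bel_2)$.
\end{example}

\section{The least weight of conflict}
\label{sec:least}
\subsection{Refinements and realizations}
A \emph{refinement} of $L$ is a lattice $L'$ which contains $L$ as a subset
closed under infima, with the same $\bot$ and $\top$. For $y\in L'$, let
$\cl(y)$ be the least element of $L$ above $y$. The map $\cl$ is isotone, and
$\cl(y)=\bot$ only for $y=\bot$. For $x\in L$ we have $y\leq x$ if and only if
$\cl(y)\leq x$. So a belief function on $L'$ restricts to a belief function on
$L$, whose mass is the image of the original mass under $\cl$.

\begin{definition}
The \emph{least weight of conflict} $W^*=W^*(\bel)$ is the infimum of the
weights of conflict of all bodies of evidence, on all refinements of $L$, whose
Dempster combination restricts to $\bel$.
\end{definition}

\begin{definition}
A \emph{realization} of $\bel$ is an isotone map $G:\{0,1\}^r\rightarrow L$,
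together with a product probability on $\{0,1\}^r$, such that
$\PP(G\neq\bot)>0$ and $\PP(G=x\mid G\neq\bot)=m(x)$ for all $x$. Its
\emph{cost} is $-\log\PP(G\neq\bot)$.
\end{definition}
We denote by $p_t$ the probability that coordinate $t$ equals 1. Deleting the
coordinates which are almost surely constant, we always assume $0<p_t<1$.

\begin{lemma}\label{lem:real}
$W^*(\bel)$ is the infimum of the costs of the realizations of $\bel$.
\end{lemma}
\begin{proof}
A body $(y_t^{w_t})_{t\leq r}$ on a refinement gives the realization
$G(\omega):=\cl(\bigwedge_{t:\,\omega_t=0}y_t)$ with $p_t:=w_t$. Its cost is the
weight of conflict of the body.

Conversely, let $G$ be a realization. Let $J$ be the set of join-irreducible
elements of $L$, and $\Omega:=J\times\{0,1\}^r$. Identifying $x\in L$ with
$\{(j,\xi)\mid j\leq x\}$ makes $2^\Omega$ a refinement of $L$. Consider the body
$F_0^{\,0},F_1^{p_1},\ldots,F_r^{p_r}$, where
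\[
F_0:=\{(j,\xi)\mid j\leq G(\xi)\},\qquad F_t:=\{(j,\xi)\mid \xi_t=0\}.
\]
Put $\omega_t=0$ if $F_t$ is active and $\omega_t=1$ otherwise. The intersection
of the active sets is $Y=\{(j,\xi)\mid \xi\leq\omega,\ j\leq G(\xi)\}$. As $G$ is
isotone, $\cl(Y)=G(\omega)$. Hence the combination restricts to $\bel$, and the
weight of conflict is the cost of $G$.
\end{proof}

For $L=2^\Theta$ the proof only uses refinings in Shafer's sense, so allowing
general lattices does not change $W^*$. If $m(\top)>0$, then
$G(1,\ldots,1)=\top$ and we can take $F_0$ itself as the finer frame. In this
case $W^*(\bel)$ is the infimum of $W(\bel')$ over the separable extensions
$\bel'$ of $\bel$.

\begin{remark}
Let a separable $\bel$ have a separable extension $\bel'$ to $L'$. Viewed on
$L'$, the canonical body of $\bel$ yields the commonality function
$y\mapsto q(\cl(y))$, which is at least $q'$. The conjecture on $L'$ would give
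$W(\bel')\geq W(\bel)$. This is how the conjecture predicts $W^*=W$. The next
example shows that the prediction itself is false.
\end{remark}

\begin{example}
On $\Theta=\{1,2,3\}$, the combination of the three functions $(i)^{10/19}$ has
mass $9/37$ on each singleton and $10/37$ on $\Theta$, with
$e^W=6859/3700>1.85$. Take $r=3$ and $p_t=1/4$. Let $G(\omega)$ be $\emptyset$
if $\omega=0$, be $\{i\}$ if $i$ is the only coordinate equal to 1, and be
$\Theta$ otherwise. These values have probabilities $27/64$, $9/64$ and $10/64$
respectively. So $G$ realizes the same belief function, and
$e^{W^*}\leq 64/37<1.73$.
\end{example}

\subsection{A min--max formula}
\begin{definition}
Let $P\subseteq L$. A \emph{selector} on $P$ is a map $\Gamma$ from the nonempty
subsets of $P$ to $P$ such that $\Gamma(\{x\})=x$, and
$\Gamma(S)\leq\Gamma(S')$ whenever $S\subseteq S'$. For a support function with
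at least two focal elements, we put
\[
\Phi=\Phi(\bel):=\min_\Gamma\ \max_{S\subseteq\F,\ |S|\geq2}\ \frac{1}{|S|-1}
\log\frac{\prod_{x\in S}m(x)}{m(\Gamma(S))},
\]
the minimum being over the selectors on $\F$.
\end{definition}
Selectors on $\F$ exist, since all sets with two or more elements can be sent to
the greatest focal element. Our first lemma turns a selector into a realization.

\begin{lemma}\label{lem:build}
Let $P\subseteq L$ have at most $n$ elements, and let
$\nu:P\rightarrow(0,\infty)$. Suppose that a selector $\Gamma$ on $P$ satisfies
\[
\prod_{x\in S}\nu(x)\leq n^{-2(|S|-1)}\,\nu(\Gamma(S))
\quad\text{whenever } |S|\geq2.
\]
Then there is a random set $R\subseteq P$, containing the elements of $P$
independently, such that
\[
\PP(R\neq\emptyset,\ \Gamma(R)=z)=\nu(z)\,\PP(R=\emptyset),\qquad z\in P.
\]
\end{lemma}
\begin{proof}
For $u$ in the box $\prod_{z\in P}[0,\nu(z)]$, let $f_z(u)$ be the sum of
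$\prod_{x\in S}u_x$ over the sets $S$ with $|S|\geq2$ and $\Gamma(S)=z$. Then
\[
0\leq f_z(u)\leq\nu(z)\sum_{s\geq2}\binom ns n^{-2(s-1)}
\leq\nu(z)\sum_{s\geq2}\frac1{s!}<\nu(z).
\]
So $u\mapsto(\nu(z)-f_z(u))_z$ maps the box into itself. By Brouwer's theorem,
there is $u$ with $u_z+f_z(u)=\nu(z)$ for all $z$. Put $x$ in $R$ with
probability $u_x/(1+u_x)$. Then $\PP(R=S)=\PP(R=\emptyset)\prod_{x\in S}u_x$,
and the claim follows.
\end{proof}

In the other direction, we must extract a selector from an arbitrary
realization. We do so by sampling one point in each fibre of $G$, coordinate by
coordinate, with the same random numbers for all fibres. This sequential
coupling goes back to Knothe \cite{kno57}. Related arguments appear in
\cite{leh13}, and in the proof of the four functions theorem \cite{ahda78} given
in \cite{grst19}. Sorting several points coordinatewise is the operation behind
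the inequality of \cite{risa93,ahke96}. What we need in addition is one sample
which works for all sets $S$ at the same time.

Let $\rho$ be the product probability on $\{0,1\}^r$ with parameters
$p_t\in(0,1)$. Let $U_1,\ldots,U_r$ be independent and uniform on $(0,1)$. A
\emph{strategy} is a sequence $\sigma=(\sigma_1,\ldots,\sigma_r)$, where
$\sigma_t\in[0,1]$ is a measurable function of $U_1,\ldots,U_{t-1}$. It defines
a random point $X^\sigma\in\{0,1\}^r$, with $X^\sigma_t=1$ if and only if
$U_t\leq\sigma_t$, and a positive random variable
\[
\Lambda^\sigma:=\prod_{t=1}^r\ell_t(\sigma_t),\qquad\text{where }
\ell_t(a):=\begin{cases}
a/p_t, & \text{if } U_t\leq a\\
(1-a)/(1-p_t), & \text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:strat}
\begin{itemize}
\item[(i)] For every strategy $\sigma$ and every
  $f:\{0,1\}^r\rightarrow[0,\infty)$,
  \[
  \EE\big[f(X^\sigma)/\Lambda^\sigma\big]\leq\sum_\omega\rho(\omega)f(\omega).
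  \]
\item[(ii)] For every nonempty $A\subseteq\{0,1\}^r$, there is a strategy for
  which $X^\sigma\in A$ and $\Lambda^\sigma=1/\rho(A)$ always hold.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Fix $\omega$ and condition on $U_1,\ldots,U_{t-1}$. If $\omega_t=1$, the
expectation of $\mathbf 1[X^\sigma_t=\omega_t]/\ell_t(\sigma_t)$ is $p_t$ when
$\sigma_t>0$, and $0$ otherwise. Similarly, it is at most $1-p_t$ if
$\omega_t=0$. Integrating over $U_r,\ldots,U_1$ in turn gives
$\EE\big[\mathbf 1[X^\sigma=\omega]/\Lambda^\sigma\big]\leq\rho(\omega)$.
Multiply by $f(\omega)$ and sum.

(ii) Define recursively
$\sigma_t:=\rho(\omega_t=1\mid\omega\in A,\ \omega_i=X^\sigma_i\text{ for }i<t)$.
Since $0<U_t<1$, the value $X_t^\sigma$ always has positive conditional
probability. So the recursion is well defined and ends in $A$. By the chain
rule, $\Lambda^\sigma=\rho(X^\sigma\mid A)/\rho(X^\sigma)=1/\rho(A)$.
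\end{proof}

The next identity expresses a sum over a large set mainly through its small
subsets. It is the reason why the loss will be only of order $\log^2n$, although
there are $2^n$ sets to control.

\begin{lemma}\label{lem:rank}
Let $(a_x)_{x\in S}$ be real numbers, with $|S|=s\geq2$. For $T\subseteq S$,
denote by $a_{T,j}$ the $j$th largest of the $a_x$, $x\in T$, counted with
multiplicity. For every real function $g$,
\[
\sum_{j=2}^s g(a_{S,j})=\sum_{i=2}^s\frac{s}{i(i-1)}\binom si^{-1}
\sum_{T\subseteq S,\ |T|=i}g(a_{T,2}).
\]
\end{lemma}
\begin{proof}
Rank the elements of $S$ by decreasing $a_x$, breaking ties arbitrarily. The
element of rank $j$ comes second in exactly $(j-1)\binom{s-j}{i-2}$ subsets of
size $i$. Since $i(i-1)\binom si=s(s-1)\binom{s-2}{i-2}$, its total coefficient
on the right is, for $j\geq2$,
\[
\frac{j-1}{s-1}\sum_{l=0}^{s-j}\frac{\binom{s-j}{l}}{\binom{s-2}{l}}
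=\frac{j-1}{s-1}\sum_{l=0}^{s-j}\frac{\binom{s-2-l}{j-2}}{\binom{s-2}{j-2}}
=\frac{j-1}{s-1}\cdot\frac{\binom{s-1}{j-1}}{\binom{s-2}{j-2}}=1.
\]
For $j=1$ the coefficient is $0$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $G$ be a realization of a belief function with $n\geq2$ focal elements, and
put $\pi(x):=\PP(G=x)$. There is a selector $\Gamma$ on $\F$ such that, for
every $S\subseteq\F$ with $|S|=s\geq2$,
\[
\prod_{x\in S}\pi(x)\leq n^{s(3+\log s)}\,\pi(\Gamma(S)).
\]
\end{proposition}
\begin{proof}
For $x\in\F$, let $\sigma^x$ be the strategy given by Lemma~\ref{lem:strat} (ii)
for $A=G^{-1}(x)$, and let $X^x$ be its random point. All strategies use the
same $U_1,\ldots,U_r$. For $T\subseteq\F$ and $j\leq|T|$, let $\sigma^{T,j}_t$
be the $j$th largest of the numbers $\sigma^x_t$, $x\in T$. This is again a
strategy, and we write $X^{T,j}$ and $\Lambda^{T,j}$ for the associated
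variables. By construction $X^{T,1}=\bigvee_{x\in T}X^x$. For each $t$, sorting
only permutes the factors $\ell_t(\sigma_t^x)$, whence
\begin{equation}\label{eq:sort}
\prod_{j=1}^{|T|}\Lambda^{T,j}=\prod_{x\in T}\frac1{\pi(x)}.
\end{equation}

Put $\Gamma(T):=G(X^{T,1})$. This map is isotone and $\Gamma(\{x\})=x$, so it
never takes the value $\bot$. Every point of $\{0,1\}^r$ has positive
probability, so its values are focal. Thus $\Gamma$ is a selector on $\F$ for
every outcome of $U_1,\ldots,U_r$.

To choose the outcome, consider for $|T|\geq2$ the variables
\[
Z_T:=\frac1{\Lambda^{T,2}},\qquad
Z'_T:=\frac1{n\,\pi(\Gamma(T))\,\Lambda^{T,1}}.
\]
Both have expectation at most 1 by Lemma~\ref{lem:strat} (i). For $Z_T$ take
$f=1$. For $Z'_T$ take $f(\omega)=1/(n\pi(G(\omega)))$ if $G(\omega)\in\F$, and
$f(\omega)=0$ otherwise. By Markov's inequality, the probability that some $Z_T$
or $Z'_T$ exceeds $n^{|T|+1}$ is at most
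\[
2\sum_{i\geq2}\binom ni n^{-i-1}\leq\frac2n(e-2)<1.
\]
Fix an outcome for which this does not happen.

Let $|S|=s\geq2$. Apply Lemma~\ref{lem:rank} with $a_x=\sigma^x_t$ and
$g=-\log\ell_t$, and sum over $t$. We get
\begin{align*}
-\sum_{j=2}^s\log\Lambda^{S,j}
&=\sum_{i=2}^s\frac{s}{i(i-1)}\binom si^{-1}
  \sum_{T\subseteq S,\ |T|=i}\log Z_T\\
&\leq s\log n\sum_{i=2}^s\frac{i+1}{i(i-1)}
\ \leq\ (s\log s+2s-2)\log n,
\end{align*}
where we used $\frac{i+1}{i(i-1)}=\frac1i+\frac2{i(i-1)}$. Finally, by
(\ref{eq:sort}) and $nZ'_S\leq n^{s+2}$,
\[
\log\frac{\prod_{x\in S}\pi(x)}{\pi(\Gamma(S))}
=\log(nZ'_S)-\sum_{j=2}^s\log\Lambda^{S,j}\leq s(3+\log s)\log n.
\]
\end{proof}

\begin{theorem}\label{th:main}
For every support function with $n\geq2$ focal elements, on any finite lattice,
\[
\Phi-2\log^2n-6\log n\ \leq\ W^*\ \leq\ \log\big(1+n^2e^{\Phi}\big).
\]
In particular, $|W^*-\max(\Phi,0)|\leq2\log^2n+6\log n$.
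\end{theorem}
\begin{proof}
Let $G$ be a realization of cost $c$, so that $\pi=e^{-c}m$ on $\F$. For the
selector of Prop.~\ref{prop:key} and $|S|=s\geq2$,
\[
\frac1{s-1}\log\frac{\prod_{x\in S}m(x)}{m(\Gamma(S))}
\leq c+\frac{s}{s-1}(3+\log s)\log n\leq c+2(3+\log n)\log n.
\]
The lower bound follows from Lemma~\ref{lem:real}.

For the upper bound, let $\Gamma$ attain the minimum defining $\Phi$, and put
$\lambda:=n^{-2}e^{-\Phi}$. Then $\nu:=\lambda m$ satisfies the hypothesis of
Lemma~\ref{lem:build} on $P=\F$. For the resulting random set, define
$G(\emptyset):=\bot$ and $G(R):=\Gamma(R)$ if $R\neq\emptyset$. This is an
isotone function of independent bits, and $\PP(G=z)=\lambda m(z)\PP(G=\bot)$ for
$z\in\F$. So $G$ is a realization of cost $\log(1+1/\lambda)$.

The last assertion follows from $W^*\geq0$ and $1+n^2\leq n^3$.
\end{proof}

The realization just constructed has one bit per focal element. Hence using more
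bits can save at most $O(\log^2n)$ in the weight of conflict.

\begin{example}\label{ex:atoms}
Let $L$ have $k\geq2$ atoms. Give mass $\delta$ to $\top$ and mass
$\beta:=(1-\delta)/k$ to each atom, with $0<\delta\leq\beta$. The only selector
sends all sets with two or more elements to $\top$. The maximum is attained at a
pair of atoms, so $e^\Phi=\beta^2/\delta$.

For any realization, Gladkov's inequality \cite[Th.~2.1]{gla23} states that
$\pi(\bot)\pi(\top)\geq\sum\pi(a)\pi(b)$, summed over the unordered pairs of
distinct atoms. Together with Th.~\ref{th:main}, this gives
\[
\log\Big(1+\tbinom k2e^\Phi\Big)\leq W^*\leq\log\big(1+(k+1)^2e^\Phi\big).
\]
So the factor $n^2$ in the upper bound has the right order, and an error of
order $\log n$ does occur. We do not know whether the term $\log^2n$ is needed.
\end{example}

\section{Properties of the least weight of conflict}
\label{sec:prop}
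\subsection{Separable functions}
For separable functions on a fixed lattice, pairs of elements suffice to
estimate $W^*$. Define
\[
D:=\max_{x,y\in L}\ \log\frac{q(x)q(y)}{q(x\vee y)}.
\]
Taking $x=\bot$ shows that $D\geq0$.

\begin{theorem}\label{th:sep}
Let $L$ have $k\geq2$ atoms. Every separable function on $L$ satisfies:
\begin{itemize}
\item[(i)] $D\leq W^*\leq D+2|L|$.
\item[(ii)] $W^*\leq W\leq(k-1)W^*+(k-2)\log k$.
\end{itemize}
Moreover, there is a sequence of separable functions on $L$ with
$W^*\rightarrow\infty$ and $W/W^*\rightarrow k-1$. In particular, $W^*=W$ for
all separable functions on $L$ if and only if $k=2$.
\end{theorem}
\begin{proof}
(i) Take a realization of cost $c$, and $x,y\neq\bot$. Harris' inequality for
the events $G\geq x$ and $G\geq y$ gives $e^{-c}q(x\vee y)\geq e^{-2c}q(x)q(y)$.
Hence $D\leq W^*$.

For the upper bound we may assume $n\geq2$, as otherwise $W^*=0$. Call $y$
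\emph{strong} if $w_y\leq1/2$. For $z\neq\bot$, let $\hat z$ be the infimum of
the strong elements $y\geq z$. In the canonical body, the event $Y\geq z$ means
that no $y\not\geq z$ is active. Given this event, with probability at least
$2^{-|L|}$ the active elements are exactly the strong $y\geq z$. Therefore
$m(\hat z)\geq2^{-|L|}q(z)>0$.

The map $z\mapsto\hat z$ is isotone and $\hat z\geq z$. So we obtain a selector
by putting $\Gamma(S):=\hat z$ with $z=\bigvee S$, for $|S|\geq2$. Applying the
definition of $D$ repeatedly,
\[
q\big(\textstyle\bigvee S\big)\geq e^{-(|S|-1)D}\prod_{x\in S}q(x)
\geq e^{-(|S|-1)D}\prod_{x\in S}m(x).
\]
Thus $\Phi\leq D+|L|\log2$, and Th.~\ref{th:main} gives
$W^*\leq D+\log(1+|L|^22^{|L|})\leq D+2|L|$.

(ii) The first inequality holds by definition. The values of $q$ at the atoms
sum to at least 1, so some atom $a$ has $q(a)\geq1/k$. Every $y\neq\bot$ with
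$y\not\geq a$ lies above an atom $b\neq a$. By (\ref{eq:qw}),
\begin{align*}
W-\log q(a)=\sum_{y\not\geq a}\log\frac1{w_y}
&\leq\sum_{b\neq a}\ \sum_{y\geq b,\ y\not\geq a}\log\frac1{w_y}\\
&=\sum_{b\neq a}\log\frac{q(b)}{q(a\vee b)}\leq(k-1)\big(D-\log q(a)\big).
\end{align*}
Hence $W\leq(k-1)D+(k-2)\log k$, and we conclude by (i).

Finally, the function of Example~\ref{ex:atoms} is separable, with
$w_a=\delta/(\delta+\beta)$ at the atoms and all other weights equal to 1. By
(\ref{eq:qw}) at $x=\top$, we have $W=(k-1)\log(1/\delta)+k\log(\delta+\beta)$.
On the other hand, $W^*=\log(1/\delta)+O(1)$ as $\delta\rightarrow0$.
\end{proof}

\subsection{Computational complexity}
For general support functions, pairs no longer suffice, and the choice of the
selector can encode a colouring problem.

\begin{theorem}\label{th:np}
Given a belief function on a frame $\Theta$ by its $n$ focal sets and their
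rational masses, it is NP-hard to distinguish between $W^*=0$ and $W^*\geq n$.
This remains true when $m(\Theta)>0$, all focal sets have a common point, and $m$
is positively associated.
\end{theorem}
\begin{proof}
We reduce from 3-colourability of a graph $(V,E)$, which is NP-complete
\cite{gjs76}. Assume $|V|\geq3$, and let
$\Theta:=\{o,h\}\cup V\cup(V\times\{1,2,3\})$, where $o,h$ are new points. We
view a partial colouring of $V$ as a subset of $V\times\{1,2,3\}$.

The focal sets are $\Theta$, of \emph{level} 4, and the sets
$\{o\}\cup A\cup C$, of level $|A|$, such that:
\begin{itemize}
\item $A\subseteq V\cup\{h\}$ and $|A|\leq3$;
\item $C$ is a proper colouring of a subset of $A\cap V$;
\item $C=\emptyset$ if $h\notin A$, and $C\neq\emptyset$ if $A=\{h,v\}$ with
  $v\in V$.
\end{itemize}
There are $n=O(|V|^3)$ of them. Let $0<\varepsilon\leq1/(2n^2)$. Each focal set
of level $l\geq1$ receives mass $\varepsilon^{3l+1}$, and $\{o\}$ receives the
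remaining mass $m_0\geq1/2$.

\emph{Positive association.} Two focal sets of levels $l,l'\geq1$ lie in a focal
set of level at most $l+l'$. If $l+l'\geq4$, take $\Theta$. Otherwise take their
union, adding a colour for $v$ if the union is $\{o,h,v\}$. An upset containing
$\{o\}$ has mass 1, so it is enough to consider nonempty upsets $U,U'$ whose
focal sets have least levels $l,l'\geq1$. For these,
\[
m(U)m(U')\leq n^2\varepsilon^{3(l+l')+2}\leq\varepsilon^{3(l+l')+1}
\leq m(U\cap U').
\]

\emph{If the graph is 3-colourable, then $W^*=0$.} Fix a proper colouring. We
define a selector on $P:=\F\setminus\{\{o\}\}$. For $S\subseteq P$ with
$|S|\geq2$, let $l(S)$ be the sum of the levels of its members.
\begin{itemize}
\item If $l(S)\geq4$, then $\Gamma(S):=\Theta$.
\item If $S$ consists of two or three sets of level 1, then $\Gamma(S)$ is their
  union. When the union contains $h$, we add the fixed colouring of its
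  vertices.
\item If $S$ consists of a set of level 1 and a set of level 2, then $\Gamma(S)$
  is their union.
\end{itemize}
This map is isotone: the second rule is isotone in $S$, and in the third case
all proper nonempty subsets of $S$ are singletons. The level of $\Gamma(S)$ is
at most $l(S)$, so
\[
\prod_{x\in S}m(x)=\varepsilon^{3l(S)+|S|}
\leq\varepsilon^{|S|-1}m(\Gamma(S)).
\]
Since $\varepsilon/m_0\leq n^{-2}$, Lemma~\ref{lem:build} applies to
$\nu:=m/m_0$. Setting $G(\emptyset):=\{o\}$ and $G(R):=\Gamma(R)$ otherwise
gives a realization of cost 0.

\emph{If the graph is not 3-colourable, then
$\Phi\geq\frac12\log(1/\varepsilon)$.} Suppose $\Phi<\frac12\log(1/\varepsilon)$,
and let $\Gamma$ be an optimal selector on $\F$. If $S$ consists of two or three
sets of level 1, then $m(\Gamma(S))>\varepsilon^{4|S|+1}$. Hence $\Gamma(S)$ has
level at most $|S|$. For $v\in V$, the set $\Gamma(\{\{o,h\},\{o,v\}\})$
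therefore has level 2, and it contains a pair $(v,c(v))$. For an edge $uv$, the
set $\Gamma(\{\{o,h\},\{o,u\},\{o,v\}\})$ contains both $(u,c(u))$ and
$(v,c(v))$ by isotonicity. Its level is at most 3, so $c(u)\neq c(v)$. Thus $c$
is a proper colouring, a contradiction.

Take $\varepsilon:=2^{-20n}$, so that the masses have polynomial length. If the
graph is not 3-colourable, Th.~\ref{th:main} gives
$W^*\geq10n\log2-2\log^2n-6\log n\geq n$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:real}, $W^*$ depends only on the poset $\F$ and the masses. In
the above proof we may therefore replace $2^\Theta$ by the lattice consisting of
$\Theta$ and its subsets with at most six points. So the problem is hard even
when the lattice is listed in full, in which case the M\"obius function and the
commonality function are computable in polynomial time.
\end{remark}

We end with the comparison to Harris' inequality announced in the introduction.
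\begin{example}\label{ex:pa}
Kahn \cite{kah22} gave a positively associated probability on a Boolean lattice
which is not an isotone image of a product probability. Gladkov \cite{gla23}
showed that it is not a limit of such images either.

Apply the above construction to the complete graph on four vertices. The frame
and $n$ are now fixed, and $m$ is positively associated for all small
$\varepsilon$. Suppose that $m'$ is an isotone image of a product probability,
with $m/K\leq m'\leq Km$ for some $K\geq1$. Then $m'$ has the same focal sets as
$m$, and its least weight of conflict is 0. Passing from $m$ to $m'$ changes
$\Phi$ by at most $3\log K$. By Th.~\ref{th:main},
\[
\tfrac12\log(1/\varepsilon)\leq3\log K+2\log^2n+6\log n.
\]
So $K\rightarrow\infty$ as $\varepsilon\rightarrow0$. On this fixed Boolean
lattice, positively associated probabilities cannot all be approximated by
isotone images of product probabilities within any common factor.
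\end{example}

\begin{thebibliography}{99}
\bibitem{ahke96} R. Aharoni and U. Keich. A generalization of the
Ahlswede--Daykin inequality. \emph{Discrete Math.}, 152:1--12, 1996.

\bibitem{ahda78} R. Ahlswede and D. E. Daykin. An inequality for the weights of
two families of sets, their unions and intersections. \emph{Z. Wahrsch. Verw.
Gebiete}, 43:183--185, 1978.

\bibitem{bar00} J.-P. Barth\'elemy. Monotone functions on finite lattices: an
ordinal approach to capacities, belief and necessity functions. In
\emph{Preferences and Decisions under Incomplete Knowledge}. Physica-Verlag,
2000.

\bibitem{gjs76} M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified
NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1:237--267, 1976.

\bibitem{gla23} N. Gladkov. A strong FKG inequality for multiple events.
arXiv:2305.02653, 2023.

\bibitem{grst19} N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Transport
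proofs of some discrete variants of the Pr\'ekopa--Leindler inequality.
arXiv:1905.04038, 2019.

\bibitem{gra09} M. Grabisch. Belief functions on lattices. \emph{Int. J. Intell.
Syst.}, 24:76--95, 2009. arXiv:0811.3373.

\bibitem{har60} T. E. Harris. A lower bound for the critical probability in a
certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20,
1960.

\bibitem{kah22} J. Kahn. A note on positive association. arXiv:2210.08653, 2022.

\bibitem{kno57} H. Knothe. Contributions to the theory of convex bodies.
\emph{Michigan Math. J.}, 4:39--52, 1957.

\bibitem{leh13} J. Lehec. Representation formula for the entropy and functional
inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49:885--899,
2013.

\bibitem{risa93} Y. Rinott and M. Saks. Correlation inequalities and a
conjecture for permanents. \emph{Combinatorica}, 13:269--277, 1993.

\bibitem{rot64} G.-C. Rota. On the foundations of combinatorial theory I. Theory
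of M\"obius functions. \emph{Z. Wahrsch. Verw. Gebiete}, 2:340--368, 1964.

\bibitem{sha76} G. Shafer. \emph{A Mathematical Theory of Evidence}. Princeton
University Press, 1976.

\bibitem{sme95} Ph. Smets. The canonical decomposition of a weighted belief. In
\emph{Proc. 14th Int. Joint Conf. on Artificial Intelligence}, pages
1896--1901, 1995.

\bibitem{zha86} L. Zhang. Weights of evidence and internal conflict for support
functions. \emph{Inform. Sci.}, 38:205--212, 1986.
\end{thebibliography}

\end{document}
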